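# The Value of Future Channel Knowledge in Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In semi-asynchronous federated learning with an adaptive synchronous degree, the server decides how many clients upload in a round, but not which. We ask how much staleness it could remove, under the same latency budget, if it knew all future channels. We consider equal computation latencies, independent upload times with known continuous laws, and a long horizon with equally weighted rounds. For statistically identical clients, a causal threshold rule attains at most twice the offline root-mean-square staleness, up to lower-order terms, for every law. No causal controller guarantees a smaller factor. For Rayleigh fading with arbitrary path losses, the same rule is within a factor of four of the offline mean interval between uploads, up to an additive term. For $N$ clients with arbitrary laws, the worst-case factor is $O(\log N)$ and at least of order $\sqrt{\log N/\log\log N}$. The proofs identify offline degree control with directed first-passage percolation.**

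***Index Terms*—Federated learning, first-passage percolation, prophet inequality, staleness, synchronous degree**

## I. Introduction

Semi-asynchronous federated learning (FL) updates the global model once a prescribed number of clients have reported [2], [3]. This number, the synchronous degree, trades round latency against gradient staleness, and it can be varied during training [4]. Chen, Yi, Shin and Nallanathan [1] combine a variable degree with cached gradients. In their convergence bound, the only term that depends on the schedule is a weighted sum of squared stalenesses. They choose the degree from the current channels by Lyapunov optimization [5] and compare the result with an offline counterpart.

That comparison [1, Prop. 1] concerns a surrogate reward and uses the same staleness sequence on both sides. It leaves open how stale the gradients of a true offline schedule would be. Clients are served in the order in which they finish computing, so the present degree determines whose channels matter in the next round. An offline scheduler can push a client through a mediocre channel now, so that the next client reaches the head of the queue just as its own channel becomes good. *How much is this foresight worth?*

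Comparisons of this kind are called prophet inequalities. For selecting one reward, the sharp factor is two [6], and a threshold attains it [7]. For selecting one cost, no constant factor exists even for identically distributed variables [8], and positive results restrict the law [9], [10]. Cristi and Oren [11] study reward maximization along paths in a graph. Closest in spirit is the result of Samuels and Steele [12] that online selection of an increasing subsequence loses a factor $\sqrt2$.

Our offline problem turns out to be a periodic version of Seppäläinen's percolation model [13]. Its limit is known exactly for Bernoulli, geometric and exponential weights and some related laws [13]–[15], but the upload times of Rayleigh fading are not among them. We know of no earlier distribution-free comparison of causal and offline paths in this model.

Under Assumptions 1 and 2 below, our contributions are as follows.

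- We bound the performance of every offline schedule, for any number of clients and client-dependent laws (Theorem 1).
- We give a causal threshold rule whose mean interval between uploads is at most $C$ times the offline optimum, plus an additive term (Theorem 2). Here $C=2$ for identical clients, $C\le4$ for Rayleigh fading with arbitrary path losses, and $C=O(\log N)$ always. A corresponding bound holds for staleness.
- We prove that no causal controller improves the factor two, and that no constant factor holds for arbitrary client-dependent laws (Theorem 3). For identical clients, the sharp factor for *squared* staleness is therefore four.

These results concern the staleness term of [1], and make no claim about the training loss itself.

Section II gives the model. Section III analyzes offline schedules, and Section IV presents the controller and its optimality. Section V treats Rayleigh fading, and Section VI concludes.

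## II. System Model and Problem Formulation

### A. Semi-Asynchronous Aggregation

There are $N$ clients and rounds $t=1,\dots,T$. In round $t$ the server chooses a degree $K_t\in\{0,\dots,N\}$. The first $K_t$ clients to finish computing form the set $\mathcal S_t$. They upload, and they restart at the end of the round. As in [1, (9d)], $K_t=0$ is allowed, in which case the update uses cached gradients only.

Following [1, (41)], the staleness starts at $\tau_{n,0}=0$. It is $\tau_{n,t}=0$ if $n\in\mathcal S_t$, and $\tau_{n,t}=\tau_{n,t-1}+1$ otherwise.

**Assumption 1.** All clients have the same computation latency $c\ge0$. Ties are broken by the previous order, which is initially $1,\dots,N$.

Clients are thus served cyclically, and $\mathcal S_t$ consists of the next $K_t$ clients in the cycle.

### B. Learning Latency Model

Let $a_{n,t}$ be the time that client $n$ would need to upload in round $t$ using the whole band. In [1],
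$$a_{n,t}=\frac{\Theta}{\ln(1+\rho_nh_{n,t})},\tag{1}$$
where $\Theta$ is a constant, $\rho_n$ is the mean signal-to-noise ratio and $h_{n,t}$ is the fading power gain. We need (1) only in Section V.

**Assumption 2.** The $a_{n,t}$ are nonnegative and independent over $n$ and $t$. For each $n$, they have a common continuous distribution function $F_n$, known to the server.

Let $r_{n,t}$ be the remaining computation time of client $n$ at the start of round $t$, and let $r_t=\max_{n\in\mathcal S_t}r_{n,t}$. Under the optimal bandwidth allocation [1, Lemma 3], the round latency $T_t>r_t$ solves $\sum_{n\in\mathcal S_t}a_{n,t}/(T_t-r_{n,t})=1$. An empty round has $T_t=r_t=0$. Hence
$$\max\Big\{r_t,\sum_{n\in\mathcal S_t}a_{n,t}\Big\}\le T_t\le r_t+\sum_{n\in\mathcal S_t}a_{n,t}.\tag{2}$$

### C. Problem Formulation

A policy $\pi$ specifies $K_1,\dots,K_T$ for every horizon $T$, possibly with randomization. An *offline* policy sees all upload times in advance. A *causal* policy chooses $K_t$ from the upload times of all clients in rounds $1,\dots,t$.

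Given a budget $D>0$, a policy is *feasible* if $\limsup_T\frac1T\mathbb E\sum_tT_t\le D$. Its mean degree and root-mean-square staleness are
$$\bar K(\pi)=\limsup_{T\to\infty}\frac1T\mathbb E\sum_tK_t,\qquad \bar\tau(\pi)=\liminf_{T\to\infty}\Big(\frac1{NT}\mathbb E\sum_{n,t}\tau_{n,t}^2\Big)^{1/2}.$$
The quantity $N/\bar K$ is the mean interval between two uploads of a client.

Let $K_{\rm off}$ be the supremum of $\bar K$, and $\tau_{\rm off}$ the infimum of $\bar\tau$, over feasible offline policies. Define $K_{\rm on}$ and $\tau_{\rm on}$ likewise for causal policies.

If $D\ge c+\sum_n\mathbb Ea_{n,1}$, then $K_t=N$ is feasible and gives zero staleness. We therefore assume $D<c+\sum_n\mathbb Ea_{n,1}$, where the right side may be infinite.

## III. Analysis of Offline Schedules

We first relate staleness to the mean degree.

**Lemma 1.** *Every policy satisfies $\sqrt3\,\bar\tau(\pi)\ge N/\bar K(\pi)-3/2$.*

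*Proof.* See Appendix A. □

Next we treat binary upload costs.

**Lemma 2.** *Let $\xi_{n,t}\in\{0,1\}$ be independent with $\mathbb P(\xi_{n,t}=0)=p_n$. For $\gamma>0$, put $v_n=(1-p_n)\gamma/(p_n+\gamma)$. Under cyclic service,*
$$\mathbb E\min_{K_1,\dots,K_T}\sum_{t=1}^T\sum_{n\in\mathcal S_t}(\xi_{n,t}-v_n)\ge-\gamma T-\sqrt{NT}.$$

*Proof.* See Appendix B. □

A general upload time is a superposition of binary costs, and each layer may have its own $\gamma$. For a measurable function $\gamma:[0,b]\to(0,\infty)$ with $b<\infty$, define
$$V_\gamma=\sum_{n=1}^N\int_0^b\big(1-F_n(y)\big)\frac{\gamma(y)}{F_n(y)+\gamma(y)}\,dy.\tag{3}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\int_0^b\gamma\le g$, and write $M=\sum_tK_t$. Every offline policy satisfies*
$$\mathbb E\sum_tT_t\ge\Big(\frac{\mathbb EM}{N}-1\Big)V_\gamma-gT-b\sqrt{NT}.$$
*Consequently,*
$$V_\gamma\le(D+g)\,N/K_{\rm off}.\tag{4}$$

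*Proof.* For each $y$, apply Lemma 2 with $\xi_{n,t}=\mathbf 1\{a_{n,t}>y\}$, $p_n=F_n(y)$ and parameter $\gamma(y)$. Every client uploads at least $M/N-1$ times. Integrate over $[0,b]$, using (2) and $a_{n,t}\ge\int_0^b\mathbf 1\{a_{n,t}>y\}\,dy$. Dividing by $T$ and letting $T\to\infty$ gives (4). □

**Remark 1.** Suppose that $c=0$ and the server could choose any subset of clients. The Lagrangian for maximizing the mean degree would then separate over rounds, so foresight could not increase the mean degree. The gap studied here arises because the server controls only the number of clients.

## IV. Threshold-Based Synchronous Degree Control

### A. The Controller

Give each round a price $g>0$, and define thresholds $x_n\ge g$ by
$$\int_0^{x_n}F_n(y)\,dy=g.\tag{5}$$
These are the reservation prices of search theory [18]. Put
$$u_n=\frac{1-F_n(x_n)}{F_n(x_n)},\qquad R=\sum_nu_n,\qquad \Lambda=\sum_n\mathbb E[a_{n,1}\mid a_{n,1}\le x_n].$$
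Also put $\omega=\max_nu_n/R\le1$, with $\omega=1/N$ if $R=0$. The $n$-th term of $\Lambda$ equals $x_n-g/F_n(x_n)$, so
$$\Lambda+gR=\sum_n(x_n-g)=:V.\tag{6}$$

Both $\Lambda$ and $R$ are continuous and monotone in $g$. As $g\to0$, we have $R\to\infty$ while $\Lambda$ stays bounded. As $g\to\infty$, we have $R\to0$ and $\Lambda\to\sum_n\mathbb Ea_{n,1}$. We can therefore fix $g$, for instance by bisection, so that
$$\Lambda+c=D(1+R).\tag{7}$$

> **Algorithm 1: Threshold Degree Control** ($\pi_{\rm th}$)
>
> 1. Compute $g$ and $x_1,\dots,x_N$ from (5) and (7).
> 2. In round $t$, start at the head of the queue and admit successive clients while $a_{n,t}\le x_n$.
> 3. Stop at the first refusal, or after admitting client $N$. Let $K_t$ be the number admitted.

The rule inspects at most $K_t+1$ channels in round $t$.

**Lemma 3.** *Under Assumptions 1 and 2, $\pi_{\rm th}$ is causal and feasible, and*
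$$N/\bar K(\pi_{\rm th})=1+R,\qquad \sqrt3\,\bar\tau(\pi_{\rm th})\le(1+2\omega)R+9/4.$$

*Proof.* See Appendix C. □

### B. Optimality

Let $x_{\min}$ and $x_{\max}$ be the smallest and largest thresholds, and define
$$C=\min\Big\{2+\ln\frac{x_{\max}}{x_{\min}},\ 4+2\ln(2N)\Big\}.\tag{8}$$
Replace $C$ by $\min\{C,4\}$ if the laws satisfy
$$F_n(y)\le F_n(2y)^2\quad\text{for all }n\text{ and }y.\tag{9}$$

The next lemma divides the price $g$ among the layers in a way that suits all clients at once.

**Lemma 4.** *There is a function $\gamma$ on $[0,x_{\max}]$ with $\int\gamma\le g$ and $V\le CV_\gamma$.*

*Proof.* See Appendix D. □

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\frac N{\bar K(\pi_{\rm th})}\le C\,\frac N{K_{\rm off}}+1+\frac cD,\tag{10}$$
$$\bar\tau(\pi_{\rm th})\le(1+2\omega)\Big[C(\tau_{\rm off}+1)+\frac cD\Big]+2.\tag{11}$$
*If all $F_n$ are equal, then $C=2$ and $\omega=1/N$.*

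*Proof.* By (6), (7), Lemma 4 and (4),
$$(D+g)(1+R)=V+c+g\le C(D+g)\frac N{K_{\rm off}}+c+g.$$
Hence $R\le CN/K_{\rm off}+c/D$, and Lemma 3 gives (10). Lemma 1 gives $N/K_{\rm off}\le\sqrt3\,\tau_{\rm off}+3/2$. Substituting both bounds into Lemma 3 gives (11). □

**Remark 2.** Fix a common law, $c$ and $D$, and let $N\to\infty$. Inequality (4), with $\gamma=1$ on $[0,1]$, keeps $K_{\rm off}$ bounded. Lemma 1 then shows that $\tau_{\rm off}$ grows at least linearly in $N$. Therefore
$$\limsup_{N\to\infty}\ \bar\tau(\pi_{\rm th})/\tau_{\rm off}\le2.$$

### C. Tightness

The following bounds hold against all causal policies, including those that see every current channel, as the controller of [1] does.

**Theorem 3.** *There are instances satisfying Assumptions 1 and 2, with $c=0$ and $\tau_{\rm off}$ arbitrarily large, as follows.*

1. *For every $\varepsilon>0$, some instance with identical clients has $\tau_{\rm on}/\tau_{\rm off}\ge2-\varepsilon$ and $K_{\rm off}/K_{\rm on}\ge2-\varepsilon$.*
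2. *For every $m\ge2$, some instance with $N=2^m-1$ clients has both ratios at least $\frac1{64}\sqrt{m/\ln m}$.*

*Proof.* See Appendix E. □

Both constructions use three channel states: rare free uploads, more frequent ordinary uploads, and outages. Outages make it nearly useless to see past the head of the queue in the current round. The offline scheduler spends ordinary uploads to put clients in position for future free ones.

## V. Consequences for Rayleigh Fading

**Corollary 1.** *Let Assumptions 1 and 2 hold, with upload times (1) and arbitrary $\rho_n>0$. If each power gain has a log-concave survival function, then Theorem 2 holds with $C\le4$. This covers Rayleigh fading and Nakagami fading with parameter at least one.*

*Proof.* Let $z=(e^{\Theta/(2y)}-1)/\rho_n$, so that $F_n(2y)=\mathbb P(h_{n,t}\ge z)$. Since $e^{2s}-1\ge2(e^s-1)$, log-concavity gives
$$F_n(y)\le\mathbb P(h_{n,t}\ge2z)\le\mathbb P(h_{n,t}\ge z)^2.$$
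This is (9). □

Under Rayleigh fading, some adaptation is indispensable, and foresight has strictly positive value.

**Proposition 1.** *Consider $N\ge2$ identical clients with $c=0$, upload times (1) and independent Rayleigh fading. For every $D>0$, no fixed degree $K\ge1$ is feasible, and $K_{\rm on}<K_{\rm off}$.*

*Proof.* See Appendix F. □

## VI. Conclusion

For identical clients with independent fading, knowing all future channels can at best halve the long-run root-mean-square staleness, up to lower-order terms. A threshold rule secures this guarantee, and the factor is sharp. We have not determined the best constant under (9), or closed the gap between $\sqrt{\log N/\log\log N}$ and $\log N$ for arbitrary laws. Unequal computation latencies, correlated fading and unequal round weights are outside the present analysis.

## Appendix

### A. Proof of Lemma 1

Let $M=\sum_tK_t$. The sequences $(\tau_{n,t})_{t=0}^T$ split into $M+N$ runs of the form $0,1,\dots,\ell$. The values of $\ell$ sum to $NT-M$, and each run contributes at least $\ell^3/3$. By Jensen's inequality,
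$$\sum_{n,t}\tau_{n,t}^2\ge\frac{(NT-M)^3}{3(M+N)^2}.$$
The right side is convex and decreasing on $[0,NT]$, being a product of two nonnegative functions with these properties. After taking expectations, we may thus replace $M$ by $\mathbb EM$. With $z=N/\bar K\ge1$, letting $T\to\infty$ gives
$$\sqrt3\,\bar\tau\ge z(1-1/z)^{3/2}\ge z-3/2.$$

### B. Proof of Lemma 2

*Step 1: unrolling the cycle.* Number the possible uploads $i=1,\dots,NT$, and extend $p_n$, $v_n$ and $\xi_{n,t}$ periodically in $n$. A degree sequence is a path of cells $(1,t_1),\dots,(M,t_M)$, with $t_1\le\dots\le t_M$ and at most $N$ cells in each round. Cells that share a variable lie in the same round, a multiple of $N$ apart. A path therefore contains at most one of them.

We use an exchange argument in the manner of McDiarmid [17]. Fix one variable $\xi$ and condition on all the others. The minimum has the form $\min\{c_0,\min_{k\ge1}(c_k+\xi)\}$, where $k$ indexes the cells sharing $\xi$.

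Give these cells independent copies $\xi^{(k)}$, and let $k^*\ge1$ minimize $c_k$. The new minimum is at most $\min\{c_0,c_{k^*}+\xi^{(k^*)}\}$, which has the conditional law of the old minimum. So the expected minimum does not increase.

Repeat this for every variable, and then drop the limit of $N$ cells per round. It now suffices to prove the bound when all cells $\xi_{i,t}$ are independent.

*Step 2: an invariant law.* This is the Burke-type property behind [13]–[15]; see [16] for non-identical parameters. We verify the form we need.

Put $\beta=\gamma/(1+\gamma)$ and $v=(1-p)\gamma/(p+\gamma)$. Let $I,\xi\in\{0,1\}$ and $J\in\{0,1,\dots\}$ be independent, with
$$\mathbb P(I=1)=v,\qquad\mathbb P(\xi=0)=p,\qquad\mathbb P(J=k)=(1-\beta)\beta^k.$$
Thus $\mathbb EJ=\gamma$. Define $I'=\min\{I+J,\xi\}$ and $J'=I+J-I'$.

Since $(1-v)\beta=p\gamma/(p+\gamma)$, we have $\mathbb P(I+J=k)=(1-\beta)\beta^{k-1}\gamma/(p+\gamma)$ for $k\ge1$. Hence
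$$\mathbb P(I'=1,J'=k)=(1-p)\,\mathbb P(I+J=k+1)=v(1-\beta)\beta^k\qquad(k\ge0),$$
$$\mathbb P(I'=0,J'=k)=p\,\mathbb P(I+J=k)=(1-v)(1-\beta)\beta^k\qquad(k\ge1).$$
The remaining probability agrees by normalization. So $(I',J')$ has the same law as $(I,J)$. Note that the law of $J$ does not depend on $p$.

*Step 3: a potential.* Take Bernoulli variables $I_{i,0}$ with means $v_i$, and variables $J_{0,t}$ distributed as $J$. Let them be independent of each other and of the cells. Define
$$I_{i,t}=\min\{I_{i,t-1}+J_{i-1,t},\,\xi_{i,t}\},\qquad J_{i,t}=I_{i,t-1}+J_{i-1,t}-I_{i,t}.$$
Apply Step 2 for $i=1,2,\dots$ in each successive round. By induction, $(I_{i,T})_i$ are independent Bernoulli variables with means $v_i$.

Let $H(i,t)=\sum_{j\le i}I_{j,t}-\sum_{s\le t}J_{0,s}$. Then $H(0,0)=0$, and
$$H(i,t)-H(i-1,t)\le\xi_{i,t},\qquad H(i,t)-H(i,t-1)=-J_{i,t}\le0.$$
Every path with $M$ cells therefore has weight at least $H(M,T)$. It follows that
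$$\sum_{i\le M}(\xi_{i,t_i}-v_i)\ge-\sum_{t\le T}J_{0,t}-\max_{k\le NT}\Big|\sum_{i\le k}(I_{i,T}-v_i)\Big|.$$
The first sum on the right has mean $\gamma T$. By Doob's $L^2$ inequality, the maximum has mean at most $2\sqrt{NT/4}=\sqrt{NT}$.

### C. Proof of Lemma 3

Call one service of clients $1,\dots,N$ a pass. Each upload time is inspected at most once. The numbers $Z_n$ of refusals in a pass are therefore independent geometric variables with means $u_n$, and different passes are independent.

Every round ends with a refusal or with the admission of client $N$. A pass thus has $1+Z$ rounds, where $Z=\sum_nZ_n$. This gives $\bar K=N/(1+R)$.

Every client is ready within time $c$ of the start of a pass, and round $t$ lasts at least $r_t$. Hence the $r_t$ of one pass sum to at most $c$. By (2), the latency of a pass is at most $c$ plus the admitted upload times, whose sum has mean $\Lambda$. The renewal-reward theorem and (7) give feasibility.

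For each client, the intervals between uploads are independent copies of $1+Z$. Writing $(Z)_k$ for falling factorials, the renewal-reward theorem gives
$$3\bar\tau^2=\frac{3\,\mathbb E\sum_{j=0}^Zj^2}{1+R}=\frac{\mathbb E(Z)_3+\frac92\mathbb E(Z)_2+3R}{1+R}.$$
Put $Q=(1+2\omega)R$. Expanding $\mathbb E(1+z)^Z=\prod_n(1-u_nz)^{-1}$ gives
$$\mathbb E(Z)_2=R^2+\sum_nu_n^2\le RQ,\qquad\mathbb E(Z)_3=R^3+3R\sum_nu_n^2+2\sum_nu_n^3\le RQ^2.$$
Thus $3\bar\tau^2\le Q^2+\frac92Q+3\le(Q+\frac94)^2$.

### D. Proof of Lemma 4

Let $\gamma$ be nonincreasing. Put $w_n=\gamma/(F_n+\gamma)$, and let $\bar w_n$ be its average over $[0,x_n]$. Both $w_n$ and $1-F_n$ are nonincreasing, and $\int_0^{x_n}(1-F_n)=x_n-g$. Chebyshev's integral inequality gives
$$V_\gamma\ge\sum_n(x_n-g)\,\bar w_n.\tag{12}$$

*Arbitrary laws.* For $0<y_0\le x_{\max}$, put
$$\kappa=1+\ln\frac{x_{\max}}{y_0},\qquad\gamma(y)=\frac g{\kappa\max\{y,y_0\}}.$$
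Then $\int_0^{x_{\max}}\gamma=g$. If $x_n\ge y_0$, we have $\gamma\ge g/(\kappa x_n)$ on $[0,x_n]$, where $F_n$ has average $g/x_n$. By Jensen's inequality,
$$\bar w_n\ge\frac{g/(\kappa x_n)}{g/x_n+g/(\kappa x_n)}=\frac1{1+\kappa}.$$
Taking $y_0=x_{\min}$ gives the first constant in (8).

For the second constant, take $y_0=x_{\max}/(2N)$. If some $x_n<y_0$, then $g\le x_n<x_{\max}/2$. All such clients together contribute at most $x_{\max}/2<x_{\max}-g$ to $V$. The clients with $x_n\ge y_0$ therefore contribute at least $V/2$. Hence $V_\gamma\ge V/(4+2\ln(2N))$.

*Laws satisfying (9).* Take $\gamma(y)=\min\{1,g^2/(4y^2)\}$, whose integral over $[0,\infty)$ is $g$. For $y\le x_n/2$, we have $\gamma(y)^{-1/2}=\max\{1,2y/g\}\le x_n/g$. The arithmetic-geometric mean inequality and (9) give
$$1-w_n(y)\le\frac12\sqrt{\frac{F_n(y)}{\gamma(y)}}\le\frac{x_n}{2g}F_n(2y).$$
By (5), the right side integrates to $x_n/4$ over $[0,x_n/2]$. Hence $\int_0^{x_n/2}w_n\ge x_n/4$, and $\bar w_n\ge1/4$. Inequality (12) completes the proof.

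### E. Proof of Theorem 3

*Step 1: the instances.* Fix $\delta\in(0,1)$ and sizes $s_n\in(0,1]$, and put $\sigma=\sum_ns_n$. For small $p>0$, take independent variables
$$\xi_{n,t}=\begin{cases}0&\text{with probability }p/s_n,\\ s_n&\text{with probability }\delta-p/s_n,\\ N+1&\text{with probability }1-\delta.\end{cases}$$
Call the last case an outage. Let $a_{n,t}=\xi_{n,t}+pU_{n,t}$, where the $U_{n,t}$ are independent and uniform on $[0,1]$. The laws are then continuous. Set $c=0$ and $D=p$. We let $p\to0$ after fixing all other parameters.

*Step 2: causal policies.* The sum $\sum_{n\in\mathcal S_t}(s_n-a_{n,t})$ is negative if $\mathcal S_t$ contains an outage. In every case, it is at most the total size of the clients that have $\xi_{n,t}=0$ and precede the first outage in the queue.

Under a causal policy, the head of the queue is determined before round $t$. The conditional mean of this total is therefore at most $\sum_{k\ge0}\delta^kp=p/(1-\delta)$. Summing over rounds gives $\sigma K_{\rm on}/N\le p+p/(1-\delta)$. Thus
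$$\frac N{K_{\rm on}}\ge\frac{(1-\delta)\sigma}{2p}.\tag{13}$$
By Lemma 1, $\tau_{\rm on}\to\infty$ as $p\to0$. By (11), so does $\tau_{\rm off}$.

*Step 3: offline policies.* Suppose the clients form $G$ consecutive groups with the same list of sizes. For one group, take independent Poisson processes $\Pi_n$ of rates $1/s_n$ on $[0,A]$. A *chain* picks one point from each of some of the $\Pi_n$, so that the picked points increase with $n$. Its *loss* is the total size of the unpicked clients. Suppose that
$$\mathbb E[\text{minimum loss}]<A.\tag{14}$$

Serve one group in each block of $\ell=\lceil A/p\rceil$ rounds. As $p\to0$, the rounds of a block with $\xi_{n,t}=0$, scaled by $p$, converge jointly in law to the $\Pi_n$. The minimum loss is bounded and depends only on the order of the points, so its expectation converges.

Call a round *clear* if $\xi_{n,t}=s_n$ throughout the group. Given the zeros, the rounds without a zero are clear independently, each with probability at least $(\delta/2)^N$ for small $p$. With probability tending to one, the zeros therefore occupy distinct rounds, and every gap between them contains a clear round, as do the two end gaps.

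On this event, follow a best chain. Picked clients upload at their zeros, and the others upload in the clear rounds between. Otherwise, let the whole group upload in the last round, at a latency of at most $N(N+2)$. The mean latency per block tends to the left side of (14). Since $A\le p\ell$, the policy is feasible for small $p$.

This policy has mean degree $N/(G\ell)$. All intervals between uploads are at most $(G+1)\ell$, so $\bar\tau\le(G+1)\ell/\sqrt3$. Together with (13) and Lemma 1, this yields
$$\liminf_{p\to0}\ \min\Big\{\frac{\tau_{\rm on}}{\tau_{\rm off}},\frac{K_{\rm off}}{K_{\rm on}}\Big\}\ge\frac{(1-\delta)\sigma}{2A(G+1)}.\tag{15}$$

*Step 4: identical clients.* We use Seppäläinen's theorem [13], as stated in [15, (5.3)]. Give the cells $(i,t)$ independent weights, equal to $0$ with probability $\alpha$ and to $1$ otherwise. Let $x>\alpha/(1-\alpha)$ and $k=\lfloor xL\rfloor$. Consider the minimum weight of a path $(i,t_i)_{i\le k}$ with $1\le t_1\le\dots\le t_k\le L$. Divided by $L$, it converges almost surely to
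$$\big(\sqrt{(1-\alpha)x}-\sqrt\alpha\big)^2.$$
Being bounded, it also converges in mean.

Take groups of $k$ clients with $s_n=1$. For $\theta>0$, give cell $(i,t)$ weight zero if $\Pi_i$ meets $[(t+i-2)\theta,(t+i-1)\theta)$, and weight one otherwise. The weights are independent, with $\alpha=1-e^{-\theta}$. Along a path, $t_i+i$ increases strictly. Each path therefore gives a chain in $[0,(L+k)\theta]$ whose loss equals its weight.

Choose $x=4\alpha/(1-\alpha)$. As $L\to\infty$, the expected minimum weight divided by $k$ tends to $(1-\alpha)/4$. Moreover,
$$\frac{(L+k)\theta}{k}\to\theta\Big(1+\frac{1-\alpha}{4\alpha}\Big),$$
and this limit tends to $1/4$ as $\theta\to0$. For any $\eta>0$, a small $\theta$ and a large $L$ thus give (14) with $A=(1+\eta)k/4$.

Since $\sigma=Gk$, the right side of (15) equals
$$\frac{2(1-\delta)G}{(1+\eta)(G+1)}.$$
Taking $\delta$ and $\eta$ small and $G$ large proves part 1.

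*Step 5: client-dependent laws.* Identify the $2^m-1$ clients with the nodes of a complete binary tree, listed in order from left to right. A node at depth $j\in\{0,\dots,m-1\}$ has size $2^{-j}$, so $\sigma=m$. Take $G=1$, $\delta=1/4$ and $A=\sqrt{128\,m\ln m}$.

Build a chain recursively, starting with the interval $[0,A]$ at the root. Suppose node $n$ at depth $j$ receives an interval of length $Y2^{-j}$.

- If $Y\ge A/2$ and $\Pi_n$ meets the right half of the interval, pick the first such point. Pass the two resulting subintervals to the children.
- Otherwise abandon the subtree, at a loss of at most $m2^{-j}$.

A uniformly random branch visits a given node at depth $j$ with probability $2^{-j}$. The expected loss is therefore at most $m$ times the probability that this branch meets an abandoned node.

Extend the Poisson processes to $[0,\infty)$. The distance from the midpoint to the next point is $E2^{-j}$, where $E$ is a unit exponential variable independent of the ancestors. Until abandonment, $Y$ thus follows a random walk along the branch. It starts at $A$ and has steps $\pm2E$ with fair signs.

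For $\lambda^2\le1/8$, a step has moment generating function $(1-4\lambda^2)^{-1}\le e^{8\lambda^2}$. Apply Doob's inequality with $\lambda=A/(32m)$. The probability of falling below $A/2$ within $m$ steps is at most $e^{-A^2/(128m)}=1/m$.

The probability that some $E$ on the branch exceeds $A/4$ is at most $me^{-A/4}\le1/m$. The expected loss is hence at most $2<A$, so (14) holds. The right side of (15) is $3m/(16A)>\frac1{64}\sqrt{m/\ln m}$, which proves part 2.

### F. Proof of Proposition 1

We have $a_{n,t}\ge\Theta/(\rho_nh_{n,t})$, and $\mathbb E[1/h_{n,t}]=\infty$ under Rayleigh fading. Every fixed degree $K\ge1$ thus has infinite mean latency.

For $\nu>0$, give round $t$ the reward $\nu K_t-T_t$. Let $W_1$ be the expected maximum reward of one round. Let $W_2$ be the expected maximum total reward of two rounds seen together. Since the clients are identical, neither depends on the initial head of the queue. Every causal policy earns at most $W_1$ per round in expectation, so
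$$K_{\rm on}\le(D+W_1)/\nu.$$

Maximizing each of two rounds in turn earns $2W_1$ in expectation. With positive probability, $a_{1,2}<a_{1,1}<\nu$ and all other upload times in the two rounds exceed $N\nu$. On this event, round-by-round maximization earns $\nu-a_{1,1}$, whereas $(K_1,K_2)=(0,1)$ earns $\nu-a_{1,2}$. Hence $W_2>2W_1$.

For each $\nu$, the two-round maximizer is almost surely unique and has latency at most $2N\nu$. Its mean latency is therefore continuous in $\nu$ and tends to zero as $\nu\to0$. By Fatou's lemma, it tends to infinity as $\nu\to\infty$.

Choose $\nu$ so that this mean equals $2D$, and apply the maximizer to successive pairs of rounds. The resulting offline policy is feasible, and its mean degree is $(D+W_2/2)/\nu>K_{\rm on}$.
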